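# Conditional regression for multivariate quantiles, M-quantiles and expectiles: a computational dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of linear regression for the multivariate M-quantiles of Kokic, Breckling and Lübke. The response has fixed dimension $p\ge2$, the direction weight is the usual linear one, and the number of covariates grows. For every rational level $0<\tau<1/2$ and every finite rational Huber constant, finding any approximate root of the estimating equations is PPAD-complete, and thus as hard as finding a Nash equilibrium. For expectiles the same holds at rational levels below $\tau^\star=1/2-3\sqrt6/16\approx0.0407$, whereas for $\tau^\star<\tau\le1/2$ a damped least squares iteration converges geometrically to the unique root. Hardness already occurs with constant tolerance, bounded responses and a sparse design. It extends to every continuous score that points along the residual and whose length is bounded by, and tends uniformly to, a smooth, positive and asymmetric function of the direction.

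*Keywords:* Computational Complexity, Estimating Equations, Iteratively Reweighted Least Squares, Multivariate M-quantile, PPAD

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) owes part of its success to being a convex program. The same is true of expectile regression (Newey and Powell, 1987), of univariate Huber M-quantile regression (Breckling and Chambers, 1988), and of regression for the geometric quantiles of Chaudhuri (1996).

However, extreme geometric quantiles can lie far outside the support of the response (Girard and Stupfler, 2017). The multivariate M-quantiles of Breckling et al. (2001) and Kokic et al. (2002) instead give each residual a positive weight that depends on its direction. The resulting location is a weighted mean, so it stays in the convex hull of the data. In exchange, it is defined by an estimating equation that in general does not come from a loss function. Daouia and Paindaveine (2019) compare these definitions.

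Merlo et al. (2024) use this equation in two ways. Their unconditional regression solves it once without covariates and then, following Firpo et al. (2009), regresses the recentered influence function on the covariates by least squares. Their conditional regression places the covariates inside the equation and is fitted by Iteratively Reweighted Least Squares (IRLS). Their Theorem 1 relates the two kinds of effect. For a scalar response, the corresponding identity underlies estimators of unconditional effects that start from conditional fits (Alejo et al., 2025; Kato and Sasaki, 2026). One would therefore like the multivariate conditional model to be as easy to fit as the unconditional one.

We show that this is impossible, outside an explicit range of parameters, unless every problem in the class PPAD can be solved in polynomial time. For a fixed response dimension $p\ge2$ and a growing number of covariates, the tractable cases are the central level $\tau=1/2$ and the expectiles with $\tau^\star<\tau\le 1/2$. All other rational choices of level in $(0,1/2]$ and of tuning constant give a PPAD-complete problem. For bounded scores, replacing the weight by another smooth, positive and asymmetric one does not remove the obstacle. These are worst-case results, in which the linear model need not be correctly specified. With no complexity assumption, we also construct samples with four covariates on which every root is unstable for IRLS, at any level $\tau<1/2$ and any finite positive tuning constant.

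Earlier lower bounds for robust and quantile estimators include the NP-hardness results of Bernholt (2006) for high-breakdown methods and of Zhu (2018) for instrumental variable quantile regression. They concern the global optimum of a criterion. Here a solution always exists and any solution is accepted, which calls for the class PPAD of Papadimitriou (1994). The closest result in spirit is that of Anagnostides et al. (2026) on stable points in performative prediction. Konen and Paindaveine (2022) study the levels at which a different, loss-based, multivariate M-quantile has a convex objective. We know of no earlier complexity lower bound for the estimator considered here.

Section 2 defines the problem and states the facts we borrow. Section 3 contains the main theorems, Section 4 applies them to random samples and to IRLS, and Section 5 discusses what remains open. The Supplementary Materials, which follow the main text, contain the proofs.

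## 2 Notation and preliminary results

Fix a unit vector $u\in\mathbb R^p$ and a level $\tau\in(0,1/2]$, and put $\zeta=1-2\tau$. The level $1-\tau$ corresponds to replacing $u$ by $-u$. For a tuning constant $c\in[0,\infty)$ let $\Psi_c(r)=r/\max(c,\|r\|)$, and let $\Psi_\infty(r)=r$. The score is

$$\psi_{\tau,c}(r)=\Big(1-\zeta\frac{u'r}{\|r\|}\Big)\Psi_c(r),\qquad \psi_{\tau,c}(0)=0. \tag{1}$$

It gives quantiles for $c=0$ and expectiles for $c=\infty$. If $\varphi$ is the angle between $r$ and $u$, the weight in (1) is the case $\delta=1$, used by Merlo et al. (2024), of

$$\eta_\delta=1-\zeta\,\mathrm{sgn}(\cos\varphi)\{1-(1-|\cos\varphi|)^\delta\},\qquad\delta>0. \tag{2}$$

We read the second branch of their displayed weight with $|\cos\varphi|$, as their reduction to $p=1$ requires.

A sample consists of pairs $(y_i,x_i)\in\mathbb R^p\times\mathbb R^k$, $i=1,\dots,n$, with a design of rank $k$. For a $k\times p$ matrix $B$ with rows $\beta_j'$, write $r_i=y_i-B'x_i$. Conditional regression with score $\psi$ solves

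$$U_j(B):=\sum_{i=1}^n x_{ij}\,\psi(r_i)=0,\qquad j=1,\dots,k. \tag{3}$$

Let $U(B)$ be the matrix with rows $U_j(B)'$. We call $B$ an *$\varepsilon$-root* if

$$\|U_j(B)\|\le\varepsilon\sum_{i=1}^n|x_{ij}|,\qquad j=1,\dots,k. \tag{4}$$

If $\psi(r)$ is a nonnegative multiple of $r$ and all $\|y_i\|\le D$, then

$$\langle B,U(B)\rangle=\sum_i(y_i-r_i)'\psi(r_i)\le\sum_i\|\psi(r_i)\|\,(D-\|r_i\|). \tag{5}$$

For the scores in this paper the right side is negative when $B$ is large. Brouwer's theorem therefore gives an exact root whenever the score is continuous. For $c=0$ the score jumps at the origin. In that case we accept as an $\varepsilon$-root any $B$ satisfying (4) for some tuning constant in $[0,\varepsilon]$. Accepting more solutions only strengthens a lower bound.

PPAD consists of the search problems that reduce in polynomial time to finding a second endpoint in a succinctly described directed graph made of paths and cycles. Computing a Nash equilibrium is complete for it (Daskalakis et al., 2009). We use two known facts.

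**Fact 1** (Papadimitriou, 1994; Etessami and Yannakakis, 2010, Section 2). Consider a family of self-maps $\Phi$ of rational cubes that can be evaluated to any precision in polynomial time and have Lipschitz constants of polynomial bit length. Finding $B$ with $\|\Phi(B)-B\|\le\varepsilon$, for $\varepsilon$ given in binary, is in PPAD.

**Fact 2** (Deligkas et al., 2022, Corollary 2.3). The following problem, Pure-Circuit, is PPAD-complete. We are given nodes and gates, each node being the output of exactly one gate and the input of exactly one gate. We must assign values in $\{0,1,\bot\}$ to the nodes so that:

- a NOT gate with input $0$ or $1$ outputs the opposite bit;
- a NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$;
- a PURIFY gate, which has one input and two outputs, has at least one output in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.

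We need a numerical version of Fact 2. A *network* is an $m\times m$ matrix $A=(a_{jl})$ and a vector $b\in\mathbb R^m$ with the following properties. All entries lie in $\{0,\pm\frac13,\pm\frac23,\pm1\}$, and $\sum_l|a_{jl}|+|b_j|\le1$ for each $j$. Each row and column of $A$ has at most two nonzero entries. The indices are given two colours, and $a_{jl}\neq0$ only if the colours of $j$ and $l$ differ. A *solution* is a vector $z\in[-1,1]^m$ such that, with $v=Az+b$,

$$|v_j|\ge\tfrac14\quad\Longrightarrow\quad z_j\,\mathrm{sgn}(v_j)\ge|v_j|^{1/3}-\tfrac1{100}. \tag{6}$$

**Lemma 1.** *Finding a solution of a network is PPAD-hard.*

This is a routine variant of the reductions in Deligkas et al. (2022), and is proved in Section S1.

## 3 Methodology

In this section we classify the problem of computing an $\varepsilon$-root from a rational sample and a rational $\varepsilon\in(0,1]$. Both $n$ and $k$ are part of the input.

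Call a sample *$K$-sparse* if three conditions hold. All $\|y_i\|\le K$. Each covariate is nonzero in at most $K$ observations. Each $x_i$ has at most two nonzero entries, which lie in $\{-1,\frac12,1,2\}$ and sum to one. By the last condition, the model contains an intercept. Put

$$\zeta^\star=\frac{3\sqrt6}{8},\qquad \tau^\star=\frac{1-\zeta^\star}{2}\approx0.0407 .$$

**Theorem 1.** *Fix $p\ge2$, a unit vector $u$ with algebraic coordinates, a rational $\tau\in(0,1/2]$, and a tuning constant $c\ge0$ that is rational or infinite. Use the score (1).*

*(i) If $\tau=1/2$, or if $c=\infty$ and $\tau>\tau^\star$, an $\varepsilon$-root can be computed in time polynomial in the bit lengths of the sample and of $\varepsilon$.*

*(ii) In every other case, computing an $\varepsilon$-root is PPAD-complete. Moreover, there are constants $K$ and $\varepsilon_0>0$, depending only on $(p,u,\tau,c)$, such that computing an $\varepsilon_0$-root of a $K$-sparse sample is PPAD-hard.*

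*Proof.* Section S6.

Since $\tau^\star$ is irrational, no boundary case is left out. Bivariate expectile regression is tractable at $\tau=0.05$ and PPAD-complete at $\tau=0.04$. With a finite tuning constant, it is PPAD-complete even at $\tau=0.49$.

### 3.1 Estimation

In the tractable expectile range, repeated unweighted least squares suffices. Let $Q=2I_p-uu'$ and $\|B\|_Q^2=\sum_i(B'x_i)'Q(B'x_i)$.

**Theorem 2.** *Let $p\ge2$, $c=\infty$ and $\tau^\star<\tau\le1/2$. Put $\sigma=1-\zeta/\zeta^\star$ and take $0<\gamma\le\sigma/18$. Then (3) has a unique root $\widehat B$. From any starting point, the iteration*

$$B_{t+1}=B_t+\gamma\Big(\sum_ix_ix_i'\Big)^{-1}U(B_t)$$

*satisfies $\|B_t-\widehat B\|_Q^2\le(1-\gamma\sigma)^t\|B_0-\widehat B\|_Q^2$.*

*Proof.* Section S2.

The iteration is the classical one for strongly monotone equations (Zarantonello, 1960). What is specific here is the matrix $Q$, for which the score is monotone all the way to the level where hardness begins.

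The only nonlinear equation in the unconditional method is (3) with $k=1$ and $x_i=1$. For $c>0$, bounded responses and a fixed tolerance, it is easy at every level and in every dimension.

**Proposition 1.** *Let $k=1$, $x_i=1$, $\|y_i\|\le D$ and $c>0$. Put $\Lambda=3/c$, or $\Lambda=3$ if $c=\infty$, and $N=\lceil(\Lambda D/\varepsilon)^2\rceil$. Some average of $N$ responses, with repetitions allowed, is an $\varepsilon$-root. Thus at most $n^N$ candidates need to be examined, whatever $p$ and $\tau$ are.*

*Proof.* Section S2, by Maurey's sampling argument (Pisier, 1981).

### 3.2 Lower bound for general scores

One might hope to restore tractability by changing the weight or smoothing Huber's function. We impose two conditions on the score.

**(A1)** The score $\psi$ is continuous, $\psi(0)=0$, and $\psi(r)=t(r)\,\eta(s)\,s$ with $s=r/\|r\|$. Here $\eta$ is continuous and positive on the unit sphere, $0\le t\le1$, and $t(r)\to1$ as $\|r\|\to\infty$.

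**(A2)** For some unit vector $e$, the weight $\eta$ is continuously differentiable near $e$ and $-e$, and $s\mapsto\log\eta(s)-\log\eta(-s)$ has a nonzero gradient on the sphere at $e$.

Condition A1 describes bounded scores that point along the residual, which is the mechanism behind the convex hull property. For a continuously differentiable $\eta$ and $p\ge2$, condition A2 only asks that $\eta(s)\ne\eta(-s)$ for some $s$. Indeed, an odd function with zero gradient on a connected sphere vanishes. For $\tau<1/2$, every weight in (2) satisfies A2 at any $e\perp u$.

**Theorem 3.** *Let $p\ge2$ and let $\psi$ satisfy A1 and A2. There are constants $K$ and $\varepsilon_0>0$, depending only on $\psi$, such that computing an $\varepsilon_0$-root of a $K$-sparse sample is PPAD-hard.*

*Proof.* Section S4.

The proof starts from the familiar fact that every point between two observations is a spatial median of the pair. Two heavily replicated observations thus confine $\beta_j$ near a segment, along which a small force drives it to an endpoint. Asymmetry of $\eta$ then allows one coefficient to exert such a force on another with no force in return. Equations that come from a loss have a symmetric Jacobian and admit no such one-way connections. With these connections, the coefficients can simulate any network.

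## 4 Application

### 4.1 Random samples

The samples in Theorem 1 contain many ties, whereas Merlo et al. (2024) assume independent observations with a density. For $c>0$ this makes no difference to the lower bound.

**Corollary 1.** *In case (ii) of Theorem 1 with $c>0$, there are constants $K_1$ and $\varepsilon_1>0$ with the following property. Each Pure-Circuit instance can be mapped in polynomial time to a law of $(Y,X)$, where $X\in\mathbb R^k$ has finite support and $Y$ is bounded with a bounded conditional density. For an i.i.d. sample of size $n\ge K_1k\log k$, with probability at least $0.99$, every $\varepsilon_1$-root yields a solution of the instance in polynomial time.*

*Proof.* Section S7.

### 4.2 Iteratively reweighted least squares

The IRLS step is

$$\Phi(B)=B+W(B)^{-1}U(B),\qquad W(B)=\sum_i\frac{\|\psi(r_i)\|}{\|r_i\|}\,x_ix_i'.$$

**Proposition 2.** *For the score (1) with $p\ge2$, $\tau<1/2$ and $0<c<\infty$, there is a sample with $k=4$ such that, at every root of (3), the map $\Phi$ is smooth and its Jacobian has an eigenvalue with real part greater than one.*

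*Proof.* Section S7.

Every root is therefore unstable for IRLS, and it remains unstable if the step is multiplied by any constant in $(0,1]$.

The household application of Merlo et al. (2024) has $p=2$ and uses, among other settings, $\tau=0.10$ with $c=1.373$. These parameters fall under Theorem 1(ii) and Proposition 2, while expectiles at the same level fall under Theorem 2. Our results concern guarantees over all samples and do not imply that their reported fits are inaccurate.

## 5 Conclusions

We have classified conditional regression with the score (1) at all rational levels and tuning constants, for $p\ge2$. Among scores satisfying A1 with a smooth weight, any asymmetry makes the problem PPAD-hard. This is a computational argument in favour of unconditional regression, where the covariates enter only through least squares.

The constants $K$ and $\varepsilon_0$ have not been optimized and may be extreme. It remains open whether a correctly specified linear model with heteroskedastic errors can always be fitted efficiently. Theorem 3 also says nothing about symmetric weights.

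## SUPPLEMENTARY MATERIALS

### S1 Proof of Lemma 1

For each node $a$ of a Pure-Circuit instance, create indices $(a,1),\dots,(a,4)$, coloured by the parity of the second entry. Put $v_{(a,i)}=z_{(a,i-1)}$ for $i=2,3,4$, and write $Z_a=z_{(a,4)}$. For a node $o$, define $v_{(o,1)}$ from the gate that outputs it:

- $-Z_a$ for a NOT gate with input $a$;
- $-(Z_a+Z_{\tilde a}+1)/3$ for a NOR gate with inputs $a,\tilde a$;
- $(2Z_a+1)/3$ and $(2Z_a-1)/3$ for the two outputs of a PURIFY gate with input $a$.

This is a network. Given a solution, assign to $a$ the value $1$ if $Z_a\ge0.9$, the value $0$ if $Z_a\le-0.9$, and $\bot$ otherwise.

If $v_{(o,1)}\ge1/4$, four applications of (6) give the successive lower bounds $0.61$, $0.83$, $0.92$ and $0.96$, so $o$ receives the value $1$. Likewise, $v_{(o,1)}\le-1/4$ gives the value $0$. Whenever a gate prescribes a bit, the corresponding expression above has the correct sign and absolute value at least $0.8/3>1/4$. One of the two PURIFY expressions always has absolute value at least $1/3$. Hence all gates are satisfied. ∎

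### S2 Proofs of Theorem 2 and Proposition 1

Let $\psi=\psi_{\tau,\infty}$. Its Jacobian at $r\ne0$ depends only on $s=r/\|r\|$:

$$D\psi(s)=(1-\zeta u's)I_p-\zeta s\{u-(u's)s\}'.$$

Hence $\psi$ is 3-Lipschitz. For $0<c<\infty$, the score $\psi_{\tau,c}=\psi\circ\Psi_c$ is then $(3/c)$-Lipschitz.

Write $s=u\cos\varphi+w\sin\varphi$ with a unit vector $w\perp u$. In the basis $(u,w)$, the Jacobian acts on their span as

$$\begin{pmatrix}1-\zeta\cos\varphi\,(2-\cos^2\varphi)&\zeta\cos^2\varphi\sin\varphi\\-\zeta\sin^3\varphi&1-\zeta\cos^3\varphi\end{pmatrix}. \tag{7}$$

On the orthogonal complement it is multiplication by $1-\zeta\cos\varphi$.

**Proof of Theorem 2.** First take $\zeta=\zeta^\star$ and put $\xi=\sqrt{3/2}\cos\varphi$. The diagonal entries of (7) are

$$D_{11}=\tfrac12(\xi-1)^2(\xi+2)\ge0,\qquad D_{22}=\tfrac12(2-\xi^3)>0. \tag{8}$$

In this basis $Q=\mathrm{diag}(1,2)$. Four times the determinant of the symmetric part of $Q\,D\psi(s)$ on the plane equals

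$$8D_{11}D_{22}-\zeta^{\star2}\sin^2\varphi\,(3\cos^2\varphi-2)^2=\frac{(\xi-1)^2}{8}\Big\{2(\xi^2+\xi-4)^2+5\xi^2-6\xi+5\Big\}\ge0 .$$

So the symmetric part of $Q\,D\psi(s)$ is positive semidefinite.

For $\zeta<\zeta^\star$, the score is $\sigma$ times the identity plus $1-\sigma$ times the score at $\zeta^\star$. Integration along segments gives

$$(r-\tilde r)'Q\{\psi(r)-\psi(\tilde r)\}\ge\sigma\,(r-\tilde r)'Q(r-\tilde r).$$

Since $I_p\preceq Q\preceq2I_p$, the squared Lipschitz constant of $\psi$ in the $Q$-norm is at most $18$.

Take two coefficient matrices with residuals $r_i$ and $\tilde r_i$. Put $d_i=\tilde r_i-r_i$ and $g_i=\psi(\tilde r_i)-\psi(r_i)$. One step changes the difference $d$ of fitted values into $d-\gamma\Pi g$, where $\Pi$ is the hat matrix acting on the index $i$. It is an orthogonal projection for the inner product $\sum_id_i'Qg_i$, and $\Pi d=d$. In the corresponding norm,

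$$\|d-\gamma\Pi g\|^2\le(1-2\gamma\sigma+18\gamma^2)\|d\|^2\le(1-\gamma\sigma)\|d\|^2 .$$

The step is thus a contraction, and its fixed points are the roots of (3). ∎

**Proof of Proposition 1.** A root $\theta$ exists by (5). Since $\psi_{\tau,c}(r)$ is a positive multiple of $r$, the root is a convex combination of the $y_i$. Draw $N$ responses independently, with the coefficients of this combination as probabilities. Their average has mean squared distance at most $D^2/N$ from $\theta$. Some average is therefore within $\varepsilon/\Lambda$ of $\theta$, and it is an $\varepsilon$-root because the score is $\Lambda$-Lipschitz. ∎

### S3 Cells and links

We build samples with weights $\omega_i\ge0$, inserted in both sums in (4). Rational weights can be replaced by replication after multiplying by a common denominator. This leaves the $\varepsilon$-roots unchanged.

A *cell* is a finite set of weighted responses. We identify it with the function $H(\theta)=\sum_i\omega_i\psi(y_i-\theta)$. Placing it at the design point $x$ adds $x_jH(B'x)$ to $U_j$. Let $\iota_j$ be the $j$th coordinate vector of $\mathbb R^k$.

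In this section the score is a positively homogeneous function $\chi$ of degree $\nu$. It is either $\chi(r)=\eta(s)s$ with $\eta$ as in A1 and $\nu=0$, or $\chi=\psi_{\tau,\infty}$ with $\nu=1$. Let $\mathcal C$ be the set of finite nonnegative combinations of Jacobians $D\chi(s)$, taken at unit vectors where $\chi$ is differentiable.

**Lemma 2.** *Let $C\in\mathcal C$ and $g\in\mathbb R^p$. There are cells $H_R$, $R\ge1$, with responses of norm at least $R$, such that $H_R(\theta)\to g-C\theta$ uniformly on bounded sets as $R\to\infty$. If $\chi$ is continuously differentiable away from $0$, the Jacobians converge in the same sense. If $\nu=1$, then $\|H_R(\theta)\|/(1+\|\theta\|)$ is bounded uniformly in $R$ and $\theta$.*

*Proof.* Write $C=\sum_a\omega_aD\chi(s_a)$. A response $Rs_a$ with weight $\omega_aR^{1-\nu}$ contributes

$$\omega_aR\,\chi(s_a-\theta/R)=\omega_aR\,\chi(s_a)-\omega_aD\chi(s_a)\theta+o(1).$$

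Since $\chi(s)$ is a positive multiple of $s$, we can write $g-R\sum_a\omega_a\chi(s_a)=\omega\chi(s)$ with $\omega\ge0$ and a unit vector $s$. Add the response $R_1s$ with weight $\omega R_1^{-\nu}$, which contributes $\omega\chi(s-\theta/R_1)$. Choose $R_1\ge R(1+\omega)$ so large that this is within $1/R$ of $\omega\chi(s)$ for $\|\theta\|\le R$.

The first claim follows, and differentiating the same expressions gives the second. If $\nu=1$, then $H_R(0)=g$ and $H_R$ has Lipschitz constant at most $3(1+\sum_a\omega_a)$. ∎

Let $N=C_2-C_1$ with $C_1,C_2\in\mathcal C$, and let $j\ne l$. A *link with matrix $N$* between $\beta_j$ and $\beta_l$ consists of two cells from Lemma 2. One has limit $-4C_1\theta$ and is placed at $(\iota_j+\iota_l)/2$. The other has limit $-C_2\theta/2$ and is placed at $2\iota_j-\iota_l$. In the limit, the link adds

$$N\beta_l-(C_1+2C_2)\beta_j\ \text{ to }U_j,\qquad N\beta_j-(C_1+\tfrac12C_2)\beta_l\ \text{ to }U_l. \tag{9}$$

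We call the matrices in parentheses the *self-matrices* of the link. Note that $N$ appears in both equations without being transposed.

Networks have bounded degree and finitely many possible entries. The constructions below therefore use finitely many types of cell, and each equation involves a bounded number of cells. We make every choice once per type. Consequently, **all constants and error bounds below are independent of the network**, and the samples can be written down in polynomial time. Each sample contains all the design points $\iota_j$, so its design has full rank.

### S4 Proof of Theorem 3

Let $\chi(r)=\eta(s)s$. Call a score *$d$-admissible* if it vanishes at $0$ and equals $t(r)\chi(r)$ elsewhere, with $0\le t\le1$ and $t(r)\ge1-d$ for $\|r\|\ge d$. We shall find one $d>0$ and one reduction that works for all $d$-admissible scores, continuous or not.

This suffices. Under A1, the score $r\mapsto\psi(Lr)$ is $d$-admissible for a large integer $L$. We then multiply the responses by $L$, and divide the computed root by $L$.

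**Step 1: two directions.** Extend $\eta$ homogeneously of degree zero, and put $\ell=\nabla\log\eta$ and $h(s)=\ell(s)+\ell(-s)$. Both are orthogonal to $s$. Let $\mathcal O$ be the set of unit vectors $e$ such that $\eta$ is continuously differentiable near $\pm e$ and $h(e)\ne0$. It is open, and it is nonempty by A2. Since $D\chi(s)=\eta(s)\{I_p-ss'+s\,\ell(s)'\}$, each $e\in\mathcal O$ satisfies

$$e\,h(e)'=\frac{D\chi(e)}{\eta(e)}-\frac{D\chi(-e)}{\eta(-e)}\in\mathcal C-\mathcal C. \tag{10}$$

We also claim that

$$\{Ce:C\in\mathcal C\}=\mathbb R^p. \tag{11}$$

Take $w\perp e$ and $r=\pm e+\alpha w$ with small $\alpha>0$. Homogeneity gives $D\chi(r)\in\mathcal C$ and $D\chi(r)r=0$. Thus $D\chi(r)e/\alpha=\mp D\chi(r)w$, which tends to $\mp D\chi(\pm e)w$ as $\alpha\to0$. The same holds for $-w$. The closure of the cone in (11) therefore contains the linear span of all vectors

$$w+e\,\ell(e)'w,\qquad w-e\,\ell(-e)'w,\qquad w\perp e .$$

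Their difference is $e\,h(e)'w$, so this span contains $e$ and hence is $\mathbb R^p$. A dense convex subset of $\mathbb R^p$ is the whole space, which proves (11).

Take $e\in\mathcal O$, and let $\tilde e$ be the unit vector along $e+\alpha h(e)$. For small $\alpha>0$ we have $\tilde e\in\mathcal O$ and

$$h(e)'\tilde e\ne0,\qquad h(\tilde e)'e=-\alpha\,h(\tilde e)'h(e)\ne0 .$$

Both inner products remain nonzero under small perturbations. Rational points are dense in the sphere, so we may take $e$ and $\tilde e$ rational.

**Step 2: the connections.** Given a network, let $k=m$, and let $e_j$ be $e$ or $\tilde e$ according to the colour of $j$. For every $a_{jl}\neq0$, link $\beta_j$ and $\beta_l$ with the matrix

$$N=a_{jl}\,\frac{e_j\,h(e_j)'}{h(e_j)'e_l}.$$

This is allowed by (10), and it satisfies $Ne_l=a_{jl}e_j$ and $Ne_j=0$.

Let $K_j$ be the sum of the self-matrices acting on $\beta_j$. By (11), choose $C\in\mathcal C$ with $Ce_j=-K_je_j$, and place a cell with limit $b_je_j-C\theta$ at $\iota_j$. Let $G_j(B)$ be the contribution of all these cells to $U_j$, and let $G_j^\infty(B)$ be its affine limit under $\chi$. By (9),

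$$G_j^\infty(B)=(Az+b)_j\,e_j\qquad\text{whenever }\beta_l=z_le_l\text{ for all }l. \tag{12}$$

Fix a small $\rho\in(0,1/100)$, to be specified in Step 4. Choose $R$ large, and round the weights and responses to rationals, so that two things hold. All responses have norm at least $7$. Under the score $\chi$, we have $\|G_j-G_j^\infty\|\le2\rho$ whenever all $\|\beta_l\|\le2$.

Let $M\ge1$ bound $\max\eta\cdot\sum_i\omega_i|x_{ij}|$ over these cells. Take a small $\lambda\le1/M$ and put $d=\rho\lambda$. Under any $d$-admissible score, $\|G_j(B)\|\le M$ for all $B$. If all $\|\beta_l\|\le2$, the residuals in these cells have norm at least $1$, so $\|G_j-G_j^\infty\|\le2\rho+dM\le3\rho$.

**Step 3: confinement.** At $\iota_j$ add the responses $\pm e_j$ with weights $1/\{\lambda\eta(\pm e_j)\}$. They contribute $S_j(\beta_j)/\lambda$, where

$$S_j(\theta)=\frac{\psi(e_j-\theta)}{\eta(e_j)}+\frac{\psi(-e_j-\theta)}{\eta(-e_j)}.$$

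The score is bounded, so we can round these two weights while changing $U_j$ by at most $\rho$. Choose $\varepsilon_0\le1$ so that (4) implies $\|U_j\|\le\rho$. Every $\varepsilon_0$-root then satisfies

$$\|S_j(\beta_j)+\lambda G_j(B)\|\le2\rho\lambda. \tag{13}$$

Let $z_je_j$ be the point of the segment $[-e_j,e_j]$ nearest to $\beta_j$, and let $\Delta_j$ be the distance between them. We can write $S_j(\beta_j)=\alpha_+(e_j-\beta_j)+\alpha_-(-e_j-\beta_j)$ with $\alpha_\pm\ge0$. Hence $\|S_j(\beta_j)\|\ge(\alpha_++\alpha_-)\Delta_j$. One of the two residuals has norm in $[1,2+\Delta_j]$. With $\kappa=\min\eta/(2\max\eta)$, it follows that

$$\frac{\kappa\,\Delta_j}{2+\Delta_j}\le\|S_j(\beta_j)\|\le\lambda(M+1).$$

Put $v=Az+b$. For $\lambda$ small enough, all $\|\beta_j\|\le2$, and (12) gives $\|G_j^\infty(B)-v_je_j\|\le\rho$. Then (13) yields

$$\|S_j(\beta_j)+\lambda v_je_j\|\le6\rho\lambda. \tag{14}$$

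**Step 4: saturation.** We show that, for small $\lambda$ and a constant $C_0$ depending only on $\eta,e,\tilde e$,

$$|v_j|>C_0\rho\quad\Longrightarrow\quad\|\beta_j-\mathrm{sgn}(v_j)e_j\|<d. \tag{15}$$

The constants in the $O$ terms of this step depend only on $\eta,e,\tilde e$.

Suppose that $\|\beta_j-e_j\|\ge d$, and let $q_\pm=\psi(\pm e_j-\beta_j)/\eta(\pm e_j)$. Then $\|q_+\|\ge\kappa$. By (14), $\|q_++q_-\|\le2\lambda\le\kappa/2$, so $\|q_-\|\ge\kappa/2$.

The components of $q_+$ and $q_-$ orthogonal to $e_j$ are nonnegative multiples of the same vector. By (14), each has norm at most $6\rho\lambda$. Thus each direction $s_\pm=q_\pm/\|q_\pm\|$ is within $O(\rho\lambda)$ of $e_j$ or of $-e_j$. They cannot be near the same one, since $q_++q_-$ is small. As $e_j'(e_j-\beta_j)>e_j'(-e_j-\beta_j)$, we must have $s_\pm=\pm e_j+O(\rho\lambda)$.

The weight $\eta$ is Lipschitz near $\pm e_j$. Using $t\ge1-d$ for $q_+$ and $t\le1$ for $q_-$, we obtain

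$$e_j'q_+\ge1-O(\rho\lambda),\qquad e_j'q_-\ge-1-O(\rho\lambda).$$

Together with (14), this gives $v_j\le C_0\rho$. The same argument with $-e_j$ in place of $e_j$ completes the proof of (15).

Since $C_0$ does not depend on $\rho$, we may choose $\rho<1/(4C_0)$ in Step 2. Then $|v_j|\ge1/4$ implies $z_j\,\mathrm{sgn}(v_j)\ge1-d\ge0.99$. As $|v_j|\le1$, the vector $z$ satisfies (6). It is computed from $B$ by clipping $e_j'\beta_j$ to $[-1,1]$. After replication and rescaling the sample is $K$-sparse for a constant $K$, and Lemma 1 finishes the proof. ∎

### S5 Hardness for expectiles

Let $\psi=\chi=\psi_{\tau,\infty}$ with $\zeta^\star<\zeta<1$, and put $\mu=\zeta/\zeta^\star-1>0$. Fix a unit vector $w\perp u$. We write $\theta=zu+\theta_\perp$ with $\theta_\perp\perp u$.

**Step 1: available matrices.** Subtracting the Jacobian at angle $-\varphi$ from the one at $\varphi$ gives, by (7),

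$$2\zeta(\cos^2\varphi\sin\varphi\;uw'-\sin^3\varphi\;wu').$$

The choices $\varphi=\pi/2$ and $\varphi=\pi/4$ show that $wu'$ and $uw'$ lie in the linear space $\mathcal C-\mathcal C$. Moreover, $u'D\psi(s)u$ equals $1-\zeta>0$ at $s=u$, and equals $-\mu<0$ when $\cos\varphi=\sqrt{2/3}$. Thus $u'Cu$ takes every real value on $\mathcal C$.

**Step 2: two special cells.** Suppose a cell $H$ of total weight $\omega>0$ satisfies $H(zu)=f(z)u$ for all $z$. By (7), the quadratic form of $D\psi$ is at least $1-\zeta$ on unit vectors orthogonal to $u$. Therefore $\theta_\perp'H(\theta)\le-(1-\zeta)\omega\|\theta_\perp\|^2$. Combining this with the Lipschitz bound gives

$$|f(z)|+\|\theta_\perp\|\le C_H\|H(\theta)\| \tag{16}$$

for a constant $C_H$.

*A linear cell.* Let $J$ have responses $(1+\zeta)u$ and $-(1-\zeta)u$, each of weight $1/2$. Then $J(0)=0$ and $DJ(0)=-I_p$, and along the axis its slope is at most $-(1-\zeta)$. By homogeneity, $J_R(\theta)=RJ(\theta/R)$ is again a cell. Using (16), for some $\kappa_1>0$,

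$$\|J_R(\theta)\|\ge\kappa_1\|\theta\|\ \text{ for all }\theta,\qquad J_R(\theta)\to-\theta\ \text{ uniformly on bounded sets}. \tag{17}$$

*A cubic cell.* Put $g(t)=t-\zeta t^2/\sqrt{1+t^2}$ and $r_0=g(\sqrt2)/\mu>0$. Let $F$ have responses $\sqrt2u\pm w$, each of weight $1/2$, and $-r_0u$, of weight $\mu/(1+\zeta)$. By symmetry $F(zu)=f(z)u$. For $z>-r_0$, formulas (7) and (8) give

$$f(z)=g(\sqrt2-z)-g(\sqrt2)-\mu z,\qquad \frac{df}{dz}=-\frac{\zeta}{2\zeta^\star}(\xi-1)^2(\xi+2),$$

where $\xi=\sqrt{3/2}\;t/\sqrt{1+t^2}$ and $t=\sqrt2-z$. The derivative is negative except for a zero of order exactly two at $z=0$, and it has a negative limit as $z\to\infty$. For $z\le-r_0$ we have $f(z)\ge(1-\zeta)|z|$.

Hence $f(z)=-\kappa_2z^3+O(z^4)$ near zero with $\kappa_2>0$. Also, $|f(z)|$ is everywhere at least a positive constant times $\min(|z|^3,|z|)$. Define the cell $F_R(\theta)=R^3F(\theta/R)/\kappa_2$. By (16), for some $\kappa_3>0$,

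$$\|F_R(\theta)\|\ge\kappa_3\min(\|\theta\|^3,R^2\|\theta\|). \tag{18}$$

Suppose that $F_R(\theta)=O(1)$ as $R\to\infty$. Then $\theta=O(1)$ by (18), and $\theta_\perp/R=O(R^{-3})$ by (16). The function $F$ is smooth near $0$, and (7) shows that $u'DF(0)$ vanishes on vectors orthogonal to $u$. Thus $u'F(\theta/R)=f(z/R)+O(R^{-4})$. We conclude that

$$F_R(\theta)=O(1)\quad\Longrightarrow\quad\theta_\perp=o(1)\ \text{ and }\ u'F_R(\theta)=-z^3+o(1). \tag{19}$$

**Step 3: the sample.** Given a network, take $k=2m$, with coefficient vectors $\beta_j$ and $\tilde\beta_j=\beta_{m+j}$ for $j\le m$. Use the following cells.

- For each $a_{jl}\ne0$, link $\tilde\beta_j$ and $\beta_l$ with matrix $a_{jl}wu'$.
- Link $\beta_j$ and $\tilde\beta_j$ with matrix $uw'$.
- At $\iota_{m+j}$, place a cell with constant limit $b_jw$.
- At $\iota_j$, place a cell with limit $-C\theta$. Choose $C$ so that $K_j$, the sum of $C$ and the self-matrices acting on $\beta_j$, satisfies $u'K_ju=0$.

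Step 1 makes these choices possible. Let $\tilde K_j$ be the sum of the self-matrices acting on $\tilde\beta_j$. The contributions $G_j$ to $U_j$ and $\tilde G_j$ to $U_{m+j}$ have the limits

$$\begin{aligned}G_j^\infty&=u\,w'\tilde\beta_j+w\sum_la_{lj}u'\tilde\beta_l-K_j\beta_j,\\ \tilde G_j^\infty&=w\Big(\sum_la_{jl}u'\beta_l+b_j\Big)+u\,w'\beta_j-\tilde K_j\tilde\beta_j.\end{aligned} \tag{20}$$

Put $M=\max_{j\le m}\|\beta_j\|$ and $\tilde M=\max_{j\le m}\|\tilde\beta_j\|$. By Lemma 2, both $\|G_j\|$ and $\|\tilde G_j\|$ are at most $\Lambda_0(1+M+\tilde M)$, with $\Lambda_0$ independent of $R$.

Fix $T\ge2(\Lambda_0+1)/\kappa_1$ so large that every $TI_p+\tilde K_j$ is invertible and $\gamma_j=w'(TI_p+\tilde K_j)^{-1}w>0$. Add the cell $\gamma_jF_R$ at $\iota_j$ and the cell $TJ_R$ at $\iota_{m+j}$.

For given $R$, rounding the weights and responses to rationals changes each equation by an arbitrarily small multiple of $1+M+\tilde M$. We can therefore round, and choose $\varepsilon_0=\varepsilon_0(R)$, so that the condition

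$$\|U_j(B)\|\le\varepsilon_0(1+M+\tilde M)\sum_i\omega_i|x_{ij}|,\qquad j=1,\dots,k, \tag{21}$$

for the rounded sample implies, for the unrounded cells,

$$\|\gamma_jF_R(\beta_j)+G_j\|\le\frac{1+M+\tilde M}{R},\qquad\|TJ_R(\tilde\beta_j)+\tilde G_j\|\le\frac{1+M+\tilde M}{R}. \tag{22}$$

Every $\varepsilon_0$-root satisfies (21).

**Step 4: decoding.** Assume (21). The second inequality in (22), with (17), gives $T\kappa_1\tilde M\le(\Lambda_0+1)(1+M+\tilde M)$. Hence $\tilde M\le1+M$. The first inequality, with (18), now gives

$$\kappa_3\,\big(\min_j\gamma_j\big)\min(M^3,R^2M)\le2(\Lambda_0+1)(1+M).$$

So $M$ and $\tilde M$ are bounded by a constant for all large $R$. The limits (17), (19) and (20) therefore apply, uniformly over networks and over all $B$ satisfying (21).

Put $z_j=u'\beta_j$ and $v=Az+b$. By (19), $\beta_j=z_ju+o(1)$. The second inequality in (22) gives $(TI_p+\tilde K_j)\tilde\beta_j=v_jw+o(1)$, so $w'\tilde\beta_j=\gamma_jv_j+o(1)$. Since $u'K_ju=0$, the $u$-component of the first inequality gives

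$$z_j^3=v_j+o(1).$$

With $Z=\max_j|z_j|$, the row sum condition yields $Z^3\le\max(1,Z)+o(1)$. Thus $Z\le1+o(1)$. Replace $z$ by a rational approximation clipped to $[-1,1]^m$. This changes $z$ and $v$ by $o(1)$, so $z_j=\mathrm{sgn}(v_j)|v_j|^{1/3}+o(1)$.

For one sufficiently large $R$, condition (6) holds for every network. The sample is $K$-sparse after replication, and Lemma 1 proves hardness. ∎

### S6 Proof of Theorem 1

**Hardness.** Let $\tau<1/2$. For $0<c<\infty$, apply Theorem 3. For $c=0$, use the reduction of Section S4 with $L\ge1/d$. All scores $r\mapsto\psi_{\tau,\tilde c}(Lr)$ with $0\le\tilde c\le1$ are then $d$-admissible, so every accepted solution can be decoded. For $c=\infty$ and $\tau<\tau^\star$, use Section S5.

**Membership in PPAD.** When $c=0$, we solve the problem with tuning constant $\varepsilon$. We may thus assume that the score has a Lipschitz constant of polynomial bit length.

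The weight in (1) lies in $[2\tau,2]$, and $\|\Psi_c(r)\|$ is nondecreasing in $\|r\|$. Taking $D\ge1$, the right side of (5) is therefore negative once some $\|r_i\|>D(1+n/\tau)$. The design is rational and has full rank, so we can compute $R_0$ of polynomial bit length such that $\langle B,U(B)\rangle<0$ whenever $\|B\|\ge R_0$ in Frobenius norm.

Put $R=2R_0$, and let $\Gamma(B)$ be the projection of $B+U(B)$ onto the ball of radius $R$. Fact 1 applies to $\Gamma$ on $[-R,R]^{kp}$. Suppose that $\|\Gamma(B)-B\|\le\tilde\varepsilon\le R_0$, and write $U(B)=t\,\Gamma(B)+\{\Gamma(B)-B\}$ with $t\ge0$, taking $t=0$ if $B+U(B)$ lies in the ball. If $t>0$, then $\|\Gamma(B)\|=R$ and $\|B\|\ge R_0$, so

$$0>\langle B,U(B)\rangle\ge\tfrac12tR^2-\tfrac32R\tilde\varepsilon .$$

In either case $\|U(B)\|\le4\tilde\varepsilon$. A suitable $\tilde\varepsilon$ of polynomial bit length gives an $\varepsilon$-root.

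**Tractable cases.** For $c=\infty$ and $\tau>\tau^\star$, run the iteration of Theorem 2 from $B=0$ with a fixed rational step. The root has norm at most $R_0$, so polynomially many steps suffice. Polynomial precision also suffices, because the step is a contraction.

For $\tau=1/2$, the function $-U$ is the gradient of the convex Huber loss, which has a minimizer of norm at most $R_0$. The ellipsoid method minimizes it within $\tilde\varepsilon$ in polynomial time (Grötschel et al., 1988). If the gradient is $\Lambda_1$-Lipschitz, the resulting point has $\|U(B)\|^2\le2\Lambda_1\tilde\varepsilon$. It is an $\varepsilon$-root for a suitable $\tilde\varepsilon$ of polynomial bit length. ∎

### S7 Proofs of Corollary 1 and Proposition 2

**Proof of Corollary 1.** The hard sample has $n_0\le Kk$ observations. Draw one of them uniformly, and add to its response independent noise that is uniform on $[-\alpha,\alpha]^p$, for a small constant $\alpha$. By Chernoff's bound and a union bound, if $n\ge K_1k\log k$, then with probability at least $0.99$ every observation is drawn between $(1-\alpha)n/n_0$ and $(1+\alpha)n/n_0$ times.

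On this event, multiply the equations of the random sample by $n_0/n$. For finite $c>0$ the score is bounded and Lipschitz, so they differ from the original equations by $O(\alpha)\sum_i|x_{ij}|$. For $c=\infty$ they differ by $O(\alpha)(1+M+\tilde M)\sum_i|x_{ij}|$. For small $\alpha$, every $(\varepsilon_0/4)$-root of the random sample is therefore an $\varepsilon_0$-root of the original sample in the first case, and satisfies (21) in the second. In both cases it can be decoded. ∎

**Proof of Proposition 2.** Apply Section S4 to the network

$$v_1=-z_4,\qquad v_2=z_1,\qquad v_3=z_2,\qquad v_4=z_3 .$$

After rescaling we may assume $c\le d$, so that $\psi=\chi$ outside the ball of radius $d$. By Lemma 2 we may also require $\|DG-DG^\infty\|\le\rho$ when all $\|\beta_j\|\le2$. Below, $O$ has constants independent of $\rho$ and $\lambda$, while the constants in $O_\rho$ may depend on $\rho$.

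Consider any root. If some $|z_j|>C_0\rho$, four applications of (15) around the cycle give $z_j$ the opposite sign, which is impossible. Hence $z=O(\rho)$. The orthogonal component of (14) then gives $\beta_j=z_je_j+O(\rho\lambda)$. All residuals have norm greater than $d$, so $\Phi$ is smooth at the root.

Let $W_0=\mathrm{diag}\{2/(1-z_j^2)\}$. The formula for $D\chi$ gives

$$DS_j(z_je_j)=-\frac{2}{1-z_j^2}\,(I_p-e_je_j'+e_jg_j'),$$

where $g_j=\{(1+z_j)\ell(e_j)-(1-z_j)\ell(-e_j)\}/2$ is orthogonal to $e_j$. Let $\Pi$ be the block diagonal matrix with blocks $e_j(e_j-g_j)'$. It is a projection of bounded norm onto the four-dimensional space where each $\beta_j$ is parallel to $e_j$. Letting $W$ and $W_0$ act on the index $j$, we have

$$\lambda W=W_0+O_\rho(\lambda),\qquad\lambda\,DU=-W_0(I-\Pi)+\lambda\{DG^\infty+O(\rho)\}.$$

At a root, $D\Phi=I+W^{-1}DU$. Thus $D\Phi=\Pi+\lambda E$, where $E=O_\rho(1)$ and

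$$E\,\Pi=\tfrac12DG^\infty\Pi+O(\rho)+O_\rho(\lambda).$$

By (12), the block of $E$ on the range of $\Pi$ is $E_{11}=A/2+O(\rho)+O_\rho(\lambda)$. In a basis adapted to the range and kernel of $\Pi$, for bounded complex $t$,

$$\det\{D\Phi-(1+\lambda t)I\}=\pm\lambda^4\{\det(E_{11}-tI_4)+O_\rho(\lambda)\}.$$

The eigenvalues of $A$ are the fourth roots of $-1$, so $A/2$ has the eigenvalue $(1+\mathrm i)/(2\sqrt2)$. Choose $\rho$ small and then $\lambda$ small. By Rouché's theorem, the determinant vanishes at some $t$ with real part at least $1/4$. The eigenvalue $1+\lambda t$ of $D\Phi$ has real part greater than one. All bounds are uniform over the roots. ∎
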